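# Which convex shapes can be circumnavigated in regular polygon formation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex targets can be circumnavigated by $n$ agents that stay on the boundary, never move clockwise and form a regular polygon with moving centre and varying radius. For $n\ge4$ we characterise the stationary targets with this property. For $n\ge3$ we prove that every such target has its boundary between two concentric circles with ratio of radii $\cos(\pi/n)$, and that this constant is sharp. For $n\ge4$, the ratio of inradius to circumradius equals $\cos(\pi/n)$ only for the regular $n$-gon and, if $n$ is odd, for one centrally symmetric $(2n-4)$-gon. For $n\ge4$ the bound extends, with a linear error term, to slowly deforming targets and small tracking errors, provided that the formation is not much smaller than the target.

## I. INTRODUCTION

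Unmanned vehicles can monitor an algal bloom or an oil spill by travelling along its edge. Fonseca, Wei, Johansson and Johansen [1] require $n$ agents to do so while forming a regular polygon. Building on the protocol of [2] for point targets, they replace the irregular target by a circle with moving centre and varying radius. The same model is used in [3], and both papers leave its removal to future work.

In this paper we ask how much room there is for removing it. Which shapes can a regular polygon circumnavigate at all, whatever the sensors and the protocol? Many can, including shapes with no symmetry. However, we show that a convex one always lies within $\hat r\tan^2(\pi/2n)$ of a circle of some radius $\hat r$. For convex targets, the circle approximation of [1] is therefore a consequence of the formation requirement.

Polygons inscribed in curves have been studied for over a century [4]. The closest work is that of Baillif [5], who constructed non-circular curves in which a regular $n$-gon of fixed size can turn. Hungerbühler and Wasem [6] give further examples, including the epitrochoids of the Wankel engine. The dual problem, on circumscribed regular polygons, goes back to Meissner and is linear in the support function; see [7]. To our knowledge, no sharp bound was known on how far the curves in the inscribed problem can be from a circle. Our inner circle comes from the classical device of averaging rotated copies of a convex set, used for instance in [8]. The outer circle needs an interlacing inequality, which we prove here.

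Section II collects facts on convex sets and Section III poses the problem. Section IV contains the theorems and their proofs. Section V gives examples and Section VI concludes.

**Notations.** We write $\alpha=\pi/n$ and $e(\phi)=(\cos\phi,\sin\phi)$. The distance from a real number $x$ to $2\alpha\mathbb Z$ is $[x]$. The closed disc with centre $c$ and radius $r$ is $B(c,r)$. Boundary arcs are taken counterclockwise.

## II. PRELIMINARIES

We use some standard facts from convex geometry [9]. A *convex body* is a compact convex set $K\subset\mathbb R^2$ with non-empty interior. It is the convex hull of its extreme points. An open boundary arc without extreme points is a segment, and $\partial K$ contains at most countably many maximal segments. A line through three boundary points supports $K$.

The support function is $h_K(\phi)=\max_{x\in K}\langle x,e(\phi)\rangle$. We have $K\subset L$ if and only if $h_K\le h_L$. The distance from a point $p$ to $\partial K$, counted negatively inside $K$, is

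$$\max_\phi\big(\langle p,e(\phi)\rangle-h_K(\phi)\big).\tag{1}$$

A *polygon* will mean a filled regular $n$-gon. If it has centre $c$, radius $r>0$ and orientation $\theta$, its vertices are

$$p_k=c+r\,e(\theta+2k\alpha),\qquad k\in\mathbb Z/n\mathbb Z,\tag{2}$$

and its support function is

$$h_P(\phi)=\langle c,e(\phi)\rangle+r\cos[\phi-\theta].\tag{3}$$

Its *normals* are the angles $\theta+(2k+1)\alpha$. The *height* of a point $y$ over the side with normal $\phi$ is $\langle y,e(\phi)\rangle-h_P(\phi)$. Two polygons are *parallel* if they have the same normals. A polygon is *inscribed* in $K$ if its vertices lie on $\partial K$.

**Definition 1.** Let $\lambda\ge0$. A polygon $P$ is *$\lambda$-tight* in a convex body $L$ if $P\subset L$ and no point of $L$ has height greater than $\lambda$ over two consecutive sides of $P$.

## III. PROBLEM STATEMENT

We consider $n\ge3$ agents with kinematics $\dot p_k=u_k$. They keep the formation (2), with continuous $c(t)$, $r(t)>0$ and $\theta(t)$. The target is a convex body $K(t)$, and $D_k^b(t)$ is the distance from agent $k$ to its boundary.

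**Definition 2 (Circumnavigable target).** A stationary target $K$ is *$n$-circumnavigable* if there is a motion of the formation such that

1. every agent stays on $\partial K$ and never moves clockwise along it, and
2. $\theta(t)\to\infty$.

For a dynamic target we assume

$$|h_{K(t)}(\phi)-h_{K(t')}(\phi)|\le\varepsilon|t-t'|\quad\text{for all }\phi,t,t'.\tag{4}$$

The circles of [1], which have $\|\dot c\|\le\varepsilon_1$ and $|\dot r|\le\varepsilon_2$, satisfy (4) with $\varepsilon=\varepsilon_1+\varepsilon_2$.

**Problem 1.** Characterise the $n$-circumnavigable convex bodies and find the least circular ones. Determine what remains true when $\varepsilon$ and $D_k^b$ are small but not zero.

## IV. MAIN RESULTS

We first construct a circle from the positions of the agents. Suppose that for each $\theta$ we have a polygon $P_\theta$ of orientation $\theta$. Assume that its centre $c(\theta)$ and radius $r(\theta)$ are measurable, bounded and $2\alpha$-periodic, with $r$ bounded away from zero. Define

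$$J=\int_0^{2\alpha}\frac{d\theta}{r(\theta)},\qquad d\mu=\frac{d\theta}{J\,r(\theta)},\qquad \hat c=\int c\,d\mu,\qquad \rho=\frac{2\sin\alpha}{J},\tag{5}$$

so that $\mu$ is a probability measure on one period. The weight cancels the radius in (3), and we get

$$\int h_{P_\theta}(\phi)\,d\mu(\theta)=\langle\hat c,e(\phi)\rangle+\rho\quad\text{for every }\phi.\tag{6}$$

In other words, the weighted average of the polygons is exactly a disc.

**Lemma 1.** *Let all the $P_\vartheta$ be $\lambda$-tight in $L$. Then $B(\hat c,\rho)\subset L$. If for a given $\theta$*

$$\int\big(h_{P_\theta}(\phi)-h_{P_\vartheta}(\phi)\big)\,d\mu(\vartheta)\le\kappa\quad\text{at }\phi=\theta\pm\alpha,\tag{7}$$

*then every point $\hat c+R\,e(\theta)$ of $L$ satisfies $R\cos\alpha\le\rho+\kappa+\lambda$.*

*Proof.* The inclusion follows from (6) and $h_{P_\vartheta}\le h_L$. By (6) and (7), the point has height at least $R\cos\alpha-\rho-\kappa$ over both sides of $P_\theta$ with normals $\theta\pm\alpha$. This number is therefore at most $\lambda$. ∎

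The next two lemmas provide $\lambda$ and $\kappa$.

**Lemma 2.** *(i) A polygon inscribed in $K$ is $0$-tight in $K$.*

*(ii) Let $n\ge4$, and let $P$ have centre $c$, radius $r$ and all vertices within $\delta$ of $\partial K$. If $L=K+B(0,\delta)$ lies in $B(c,7r/3)$, then $P$ is $7\delta$-tight in $L$.*

*Proof.* (i) If $y\in K$ had positive height over both sides at $p_0$, then $p_0$ would be interior to the triangle $y\,p_{-1}\,p_1$, and hence to $K$.

(ii) Clearly $P\subset L$. Given $y\in L$, choose coordinates and labels so that $c=0$, $p_0=re(0)$ and $y=\|y\|e(\chi)$ with $0\le\chi\le\alpha$. The second largest height of $y$ is its height $H$ over the side with normal $-\alpha$. Suppose $H>0$.

Write $p_0=my+m'p_{-1}$. Then $m'\ge0$ and, since $\sin x/x$ decreases on $(0,\pi)$,

$$m=\frac{r\sin2\alpha}{\|y\|\sin(2\alpha+\chi)}\ge\frac{2r}{3\|y\|}\ge\frac27 .$$

Taking the inner product with $e(-\alpha)$ gives $m+m'=1-mH/(r\cos\alpha)$. By (1) there is a $\phi$ with

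$$h_L(\phi)-2\delta\le\langle p_0,e(\phi)\rangle\le(m+m')h_L(\phi).$$

As $h_L(\phi)\ge r\cos\alpha$, we get $mH\le2\delta$, so $H\le7\delta$. ∎

**Lemma 3 (Interlacing).** *Let $n\ge4$. Let $P,Q$ be non-parallel polygons, both $\lambda$-tight in $L$, and let $\eta\ge\lambda/\cos\alpha$. Put $\tau=[\theta_P-\theta_Q]$ and*

$$\Delta=(r_P+r_Q)\big(\cos(\alpha-\tau)-\cos\alpha\big)>0.$$

*Let $\gamma$ be the maximum of $h_P-h_Q$ over the normals of $P$. Then $\gamma\le3\eta$ or $\Delta\le2\eta$. If $n\ge5$, then $\gamma\le6\eta$ in either case.*

*Proof.* The proof has three parts. The first gives a rule for neighbouring normals, the second proves the alternative, and the third treats $n\ge5$.

Let $d=h_P-h_Q$, and choose axes with $c_P-c_Q=(b,0)$, $b\ge0$. The normals of $P$ and $Q$ alternate. By (3), $d(\phi)=a_P+b\cos\phi$ at the normals of $P$ and $d(\phi)=a_Q+b\cos\phi$ at those of $Q$, for constants with $a_Q-a_P=\Delta$.

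1) We claim the following.

- **(R1)** Among three consecutive normals belonging to $Q,P,Q$, one has $d\le\eta$.
- **(R2)** Among three consecutive normals belonging to $P,Q,P$, one has $d\ge-\eta$.

By symmetry it suffices to prove (R1). Suppose $d>\eta$ at such a triple $u<s<v$. Let $[p,p']$ be the side of $P$ with normal $s$, oriented counterclockwise. Let $U$ and $V$ be the heights over the sides of $Q$ with normals $u$ and $v$.

Since $U(p)=d(u)>\lambda$, tightness gives $V(p)<U(p)$. Likewise $U(p')<V(p')$, so $U=V$ at some point of $[p,p']$. One vertex of $Q$ attains $h_Q$ at all of $u,s,v$. Hence, along $[p,p']$,

$$U\sin(v-s)+V\sin(s-u)=d(s)\sin2\alpha.$$

The two sines on the left add up to at most $2\sin\alpha$. At the point found above we thus have $U=V\ge d(s)\cos\alpha>\lambda$, contradicting tightness.

2) We have $\gamma=d(s)$ for a normal $s\in[-\alpha,\alpha]$ of $P$, and we may assume $\gamma>\eta$. By (R1), $d\le\eta$ at one of the two normals of $Q$ next to $s$, and hence at the one farther from $0$. Call it $v$. After a reflection, $\alpha\le v<3\alpha$, $v-2\alpha<s<v$ and

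$$a_Q+b\cos v\le\eta.\tag{8}$$

We show that

$$\gamma\le\eta+2b\sin\alpha\,\sin(v+\alpha).\tag{9}$$

If $v\le2\alpha$, then (8) gives $\gamma\le a_Q+b\le\eta+2b\sin^2\alpha$. This implies (9), because $\alpha\le v+\alpha\le\pi-\alpha$.

If $v>2\alpha$, the triple $v-4\alpha<s-2\alpha<v-2\alpha$ lies within $4\alpha-v$ of $0$. So (R1) gives $a_P+b\cos(4\alpha-v)\le\eta$. Using $s>v-2\alpha>0$, we get

$$\gamma\le\eta+b\big(\cos(v-2\alpha)-\cos(4\alpha-v)\big)=\eta+2b\sin\alpha\,\sin(3\alpha-v).$$

This implies (9), because $0<3\alpha-v\le v+\alpha\le\pi-(3\alpha-v)$.

Now apply (R2) to $s+2\alpha<v+2\alpha<s+4\alpha$. Since $8\alpha\le2\pi$, the two outer angles lie in $[v,2\pi-v]$. If $d\ge-\eta$ at one of them, then $a_P+b\cos v\ge-\eta$, and (8) gives $\Delta\le2\eta$. Otherwise $d(v+2\alpha)\ge-\eta$, and (8) gives

$$2b\sin\alpha\,\sin(v+\alpha)=b\big(\cos v-\cos(v+2\alpha)\big)\le2\eta.$$

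Then $\gamma\le3\eta$ by (9).

3) Let $n\ge5$ and $\Delta\le2\eta$. Apply (R1) to a triple whose span contains $0$, and (R2) to one whose span contains $\pi$. This gives $a_P+b\cos2\alpha\le\eta$ and $a_Q-b\cos2\alpha\ge-\eta$. Hence $b\cos2\alpha\le2\eta$, and

$$\gamma\le a_P+b\le\eta+b(1-\cos2\alpha)\le\Big(\frac2{\cos2\alpha}-1\Big)\eta\le6\eta.\qquad∎$$

Taking $\lambda=\eta=0$, we see that for $n\ge4$ two non-parallel polygons inscribed in the same convex body satisfy

$$h_P\le h_Q\ \text{ at the normals of }P,\qquad h_Q\le h_P\ \text{ at the normals of }Q.\tag{10}$$

**Theorem 1.** *For $n\ge4$ and a convex body $K$, the following are equivalent.*

*(a) $K$ is $n$-circumnavigable.*

*(b) $K$ has an inscribed polygon of every orientation.*

*(c) Every extreme point of $K$ is a vertex of an inscribed polygon and, if $n=4$, $K$ is not a non-square rectangle.*

*In this case the inscribed polygon $P_\theta$ of orientation $\theta$ is unique and Lipschitz in $\theta$, and every boundary point is a vertex of some $P_\theta$.*

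*Proof.* We study non-parallel pairs in the first part and parallel pairs in the second. The last two parts prove the implications.

1) Let $P,Q$ satisfy (10) and have orientations $\theta$ and $\theta+\omega$, with $0<\omega<2\alpha$. Denote their vertices by $p_k,q_k$, and put $\theta_k=\theta+2k\alpha$. By (10),

$$\langle q_k-p_k,e(\theta_k+\alpha)\rangle\ge0\ge\langle q_k-p_k,e(\theta_k+\omega-\alpha)\rangle.$$

So $q_k-p_k$ is zero or has direction in $\theta_k+\frac\pi2+[\omega-\alpha,\alpha]$. In the same way, $p_{k+1}-q_k$ is zero or has direction in $\theta_k+\frac\pi2+[\alpha,\alpha+\omega]$. These intervals follow each other through one full turn. Hence the closed path $p_0q_0p_1q_1\dots$ is convex and counterclockwise. If $P,Q$ are inscribed in $K$, their vertices occur on $\partial K$ in this order, with coincidences allowed.

The same directions give

$$\cos\alpha\sum_k\|q_k-p_k\|\le\sum_k\langle q_k-p_k,e(\theta_k+\tfrac\pi2)\rangle=n\,r_Q\sin\omega.\tag{11}$$

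Summing (10) over the normals of $P$ gives $r_Q\ge r_P\cos\alpha$.

2) Let $P\ne P'$ be parallel and inscribed. At their normals $\phi_k$, the values of $h_P-h_{P'}$ have the form $d_k=a+\langle w,e(\phi_k)\rangle$. So the positive values occupy consecutive indices, and so do the negative ones. By Lemma 2(i), no two consecutive values are both positive or both negative. Thus at most one is positive and at most one is negative.

Since $P\ne P'$, at most two values vanish. Hence $n=4$, and $d_0+d_2=d_1+d_3$ forces the pattern $(b,0,-b,0)$ with $b>0$, up to relabelling. So $P$ and $P'$ are squares of the same side $\ell$, which differ by a translation of length $b$ along a side. Take this direction to be horizontal.

Each of the two horizontal side lines contains at least three boundary points, and so supports $K$. Any inscribed square therefore has vertical width at most $\ell$, and its horizontal width is the same. If it were not parallel to $P$, then (10), applied with $P$ and with $P'$, would make its horizontal width at least $\ell+b$. So all inscribed squares are parallel to $P$, and by the previous paragraph they are horizontal translates of it.

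Consequently (b) fails. So does (c), since the convex hull of such translates is a non-square rectangle. Under (b) or (c), each orientation thus has at most one inscribed polygon. The argument also shows that for $n=4$ non-square rectangles violate (b).

3) Assume (c). The set of orientations of inscribed polygons is non-empty and $2\alpha$-periodic. It is closed, since the radii are bounded below by part 1. Suppose that it has a gap $(\theta,\theta+\omega)$, and let $p_k,q_k$ be the vertices of the polygons at its ends.

The open arc $(p_k,q_k)$ contains no vertex of an inscribed polygon. This is clear if $\omega=2\alpha$, as there is then only one polygon. Otherwise the arc lies in both open arcs $(p_k,p_{k+1})$ and $(q_{k-1},q_k)$. Any third polygon has an orientation in $(\theta+\omega,\theta+2\alpha)$. By part 1 its $j$th vertex lies on both closed arcs $[p_j,p_{j+1}]$ and $[q_j,q_{j+1}]$. To lie in $(p_k,q_k)$ it would need both $j=k$ and $j=k-1$.

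By (c), these arcs are therefore segments. For $0<x<1$, the points $(1-x)p_k+xq_k$ then form an inscribed regular polygon with orientation in the gap. This contradiction proves (b).

4) Assume (b), and let $z(\theta)=c(\theta)+r(\theta)e(\theta)$. By (11), $z$ is Lipschitz. By part 1, $z(\theta+\omega)$ lies on the arc from $z(\theta)$ to $z(\theta+2\alpha)$ whenever $0\le\omega\le2\alpha$. So $z$ never runs clockwise, and it covers $\partial K$. This proves (c), and the motion $p_k(t)=z(t+2k\alpha)$ proves (a). Finally, (a) implies (b) by continuity of $\theta(t)$. ∎

**Remark 1.** For $n\ge4$, the convex hull of any two non-parallel polygons satisfying (10) is $n$-circumnavigable. Both are inscribed in it by part 1, and part 2 excludes the exceptional rectangles.

We now come to the main theorem. For odd $n\ge5$, let $P$ have radius $1$, orientation $0$ and centre $(b/2,0)$, where $b=1/\cos\alpha-1$. Define

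$$Z_n=\operatorname{conv}(P\cup-P).$$

**Theorem 2.** *Let $n\ge3$ and let $K$ be an $n$-circumnavigable convex body. Then there are $\hat c$ and $\rho>0$, given by (5), such that*

$$B(\hat c,\rho)\subset K\subset B\Big(\hat c,\frac{\rho}{\cos(\pi/n)}\Big).\tag{12}$$

*The constant is sharp for every $n$. For $n\ge4$ the following also hold.*

*(i) No pair of concentric discs improves the ratio in (12) if and only if $K$ has a corner of interior angle $\pi-2\pi/n$.*

*(ii) The ratio of the inradius of $K$ to its circumradius equals $\cos(\pi/n)$ if and only if $K$ is a regular $n$-gon, or $n$ is odd and $K$ is similar to $Z_n$. The body $Z_n$ is $n$-circumnavigable and has $2n-4$ vertices.*

*Proof.* The first two parts prove (12), for $n\ge4$ and for $n=3$. The third proves (i), the fourth treats the extremal bodies, and the fifth shows that there are no others.

1) Let $n\ge4$ and take the family $P_\theta$ of Theorem 1. By Lemma 2(i) and (10), Lemma 1 applies for every $\theta$ with $L=K$ and $\lambda=\kappa=0$. This gives (12).

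2) Let $n=3$. Suppose that two distinct inscribed triangles are parallel. The sign count in part 2 of the previous proof shows that some $d_k$ vanishes. They therefore have distinct sides on a common line, and this line contains a segment of $\partial K$. So for all but countably many $\theta$, which we call generic, the inscribed triangle of orientation $\theta$ is unique.

Let $t(\theta)$ be the first time at which the formation has orientation $\theta\ge\theta(0)$. This function is increasing. Define $P_\theta$ as the formation at time $t(\theta)$ over one period, and extend periodically. By uniqueness, $P_\theta$ is the formation at time $t(\theta)$ for every generic $\theta\ge\theta(0)$.

Fix such a $\theta$. Between $t(\theta)$ and $t(\theta+2\alpha)$, each agent moves counterclockwise from its vertex of $P_\theta$ to the next. It makes no extra lap, since the agents keep their cyclic order and a lap would add $2\pi$ to the orientation. Throughout this time, each of the three closed arcs cut off by $P_\theta$ therefore contains an agent. So $h_{P_\theta}\le h_{P_\vartheta}$ at the normals of $P_\theta$ for all generic $\vartheta$.

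Lemma 1 now gives the inner inclusion in (12), and the outer one along all generic rays from $\hat c$. These rays are dense and $K$ is the closure of its interior, so (12) follows.

3) Let $n\ge4$, put $\hat c=0$ and $R=\rho/\cos\alpha$. Let $T_\theta$ be the polygon with centre $0$, radius $R$ and orientation $\theta$. Averaging (10) gives $h_{P_\theta}(\phi)\le\rho$ at each normal $\phi$ of $P_\theta$, so $P_\theta\subset T_\theta$. If equality holds at a normal $\phi$, then (6), (10) and continuity give

$$h_{P_\vartheta}(\phi)=\rho\ \text{ for all }\vartheta,\qquad\text{and hence}\qquad h_K(\phi)=\rho.\tag{13}$$

Suppose $x\in K$ and $\|x\|=R$. Then $x$ is a vertex of some $P_\theta\subset T_\theta$, so it is a vertex of $T_\theta$, and we may write $x=Re(\theta)$. Thus (13) holds at $\phi=\theta\pm\alpha$, and

$$c(\theta)=(R-r(\theta))\,e(\theta).\tag{14}$$

Both sides of $P_\theta$ at $x$ support $K$, so $K$ has a corner of angle $\pi-2\alpha$ there. If $K$ has no such corner, it therefore misses the outer circle, and the ratio can be improved.

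Conversely, if $x$ is such a corner, every disc $B(c',\rho')\subset K$ has $\|x-c'\|\ge\rho'/\cos\alpha$. This proves (i).

4) For every $n\ge3$, agents sliding at equal speed along the sides of a regular $n$-gon circumnavigate it. Its ratio of inradius to circumradius is $\cos\alpha$, so (12) is sharp.

Now consider $Z_n$. At a normal $\phi$ of $P$, (3) gives

$$h_P(\phi)-h_{-P}(\phi)=b\cos\phi-(1-\cos\alpha)\le0,$$

with equality exactly at $\phi=\pm\alpha$. By symmetry (10) holds, so $Z_n$ is $n$-circumnavigable by Remark 1. The equalities show that it has a corner of angle $\pi-2\alpha$. It is centrally symmetric, so its incircle and circumcircle can be taken concentric. By (12) and (i), their ratio is $\cos\alpha$.

Exactly two vertices of $-P$ lie on sides of $P$, and they are interior to those sides because $b<1$. Every other vertex of $-P$ is the only vertex beyond some side of $P$, and so is extreme. The same holds with $P$ and $-P$ exchanged, which leaves $2n-4$ vertices.

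5) Let $n\ge4$ and let $K$ have ratio $\cos\alpha$. By (12), $B(0,R)$ is its smallest enclosing disc. So $K$ contains two distinct points $Re(\theta)$ and $Re(\theta')$. If $r(\theta)=R$, then $P_\theta=T_\theta$, and (13) gives $K=T_\theta$. The same holds for $\theta'$.

Otherwise both radii are less than $R$. By (3) and (13) at $\theta\pm\alpha$, every centre $c(\vartheta)$ is a multiple of $e(\theta)$. Then (14) for $\theta'$ forces $\theta'=\theta+\pi$ modulo $2\pi$. The centres $c(\theta)$ and $c(\theta')$ differ, so $\pi$ is not a multiple of $2\alpha$ and $n$ is odd.

Take $\theta=0$ and write $c(\vartheta)=(\xi,0)$. By (13) at $\alpha$ and $\pi+\alpha$,

$$\xi\cos\alpha+r(\vartheta)\cos[\alpha-\vartheta]=\rho=-\xi\cos\alpha+r(\vartheta)\cos[\pi+\alpha-\vartheta].$$

These equations determine every $P_\vartheta$, and hence $K$, from $\rho$. Up to similarity there is thus at most one extremal body besides the regular $n$-gon. By part 4 it is $Z_n$. ∎

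**Remark 2.** Put $\hat r=\frac\rho2(1+1/\cos\alpha)$. Then (12) places $\partial K$ within $\hat r\tan^2(\pi/2n)$ of the circle $(\hat c,\hat r)$. This is about $17.2\%$ of the radius for four agents, $7.2\%$ for six and $2.5\%$ for ten.

Finally, we allow the target to deform and the agents to leave the boundary.

**Theorem 3.** *Let $n\ge4$ and let the convex bodies $K(t)$ satisfy (4). Suppose that the orientation of the formation increases by at least $2\pi/n$ over $I=[t_0,t_0+T]$. Suppose also that, for all $t\in I$ and all $k$,*

$$D_k^b(t)\le\delta_0,\qquad K(t)\subset B(c(t),2r(t)),\qquad \delta:=\delta_0+\varepsilon T\le r(t)/6.$$

*Then there are $\hat c$ and $\rho$, computed by (5) from the positions of the agents alone, such that*

$$B(\hat c,\rho-\delta)\subset K(t)\subset B\Big(\hat c,\frac{\rho}{\cos(\pi/n)}+C\delta\Big)\quad\text{for all }t\in I.\tag{15}$$

*One may take $C=100$ for $n\ge5$ and $C=600$ for $n=4$.*

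*Proof.* We set up Lemma 1 in the first part, and bound $\kappa$ in the other two.

1) For $\theta\in[\theta(t_0),\theta(t_0)+2\alpha)$, let $P_\theta$ be the formation at the first time in $I$ at which it has orientation $\theta$. This time is increasing in $\theta$, so the family is measurable. Extend it periodically.

Fix $t\in I$ and put $L=K(t)+B(0,\delta)$. By (1) and (4), the vertices of every $P_\theta$ are within $\delta$ of $\partial K(t)$. Moreover,

$$L\subset B\big(c(\theta),2r(\theta)+2\delta\big)\subset B\big(c(\theta),7r(\theta)/3\big).\tag{16}$$

By Lemma 2(ii), all $P_\theta$ are $7\delta$-tight in $L$. Lemma 1 gives $B(\hat c,\rho)\subset L$. Subtracting $\delta$ from both support functions gives the first inclusion in (15). We use Lemma 3 with $\eta=10\delta$.

2) For $n\ge5$, (7) holds with $\kappa=6\eta$. The second inclusion follows from Lemma 1, since $67/\cos\alpha<100$.

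3) Let $n=4$ and fix $\theta$. Let $S$ be the set of $\vartheta$ in one period for which the pair $P_\theta,P_\vartheta$ has $\Delta\le2\eta$. Outside $S$, the integrand in (7) is at most $3\eta$. By concavity,

$$\cos(\alpha-\tau)-\cos\alpha\ge(1-\cos\alpha)\,\tau/\alpha,$$

so $S$ has length at most $11\eta/r(\theta)$.

By (16), the integrand in (7) is at most $(7/3-\cos\alpha)r(\vartheta)\le2r(\vartheta)$, and $\rho\le7r(\theta)/3$. Since $d\mu=\rho\,d\vartheta/(\sqrt2\,r(\vartheta))$, the set $S$ contributes at most $\sqrt2\cdot\frac73\cdot11\,\eta\le37\eta$. Thus (7) holds with $\kappa=40\eta$. Lemma 1 completes the proof, since $407\sqrt2<600$. ∎

**Remark 3.** Let $r_-$ and $r_+$ be the inradius and circumradius of $K(t)$ for some $t\in I$. Under the assumptions of Theorem 3, every protocol obeys

$$\delta_0+\varepsilon T\ \ge\ \frac{r_+-r_-/\cos(\pi/n)}{C+2},$$

even if it knows the target exactly. We have not tried to optimise $C$.

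## V. EXAMPLES

In this section we illustrate the theorems and their assumptions with examples in closed form.

First, a circumnavigable target need not be symmetric. Let $P$ be the square with vertices $(\pm1,\pm1)$. Let $Q$ be the square with vertices $(1.6,0.1)$, $(0.2,1.5)$, $(-1.2,0.1)$ and $(0.2,-1.3)$. They satisfy (10), so four agents can circumnavigate their convex hull. This is an octagon whose eight sides have different lengths. The centre of the formation moves back and forth between $(0,0)$ and $(0.2,0.1)$.

Second, for five agents the least circular targets, in the sense of Theorem 2(ii), are the regular pentagon and the hexagon $Z_5$. To three decimals, $Z_5$ has vertices $(\pm1.118,0)$ and $(\pm0.427,\pm0.951)$, and inradius $0.905$.

Third, the bound (12) depends on the rotation of the formation. For $n\ge5$, extend the two sides next to one side of a polygon until they meet. The polygon is inscribed in the resulting body, which has a corner of angle $\pi-4\pi/n$. So its concentric ratio is at most $\cos(2\pi/n)$. For $n=4$, arbitrarily thin rectangles have inscribed squares.

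Finally, the restrictions are needed. Any curve $f(\theta)e(\theta)$ with $f$ continuous, positive and $2\pi/n$-periodic can be circumnavigated, so (12) fails without convexity. An affine map to a circle shows that every ellipse has an inscribed equilateral triangle of each orientation. By Theorem 2, an ellipse with axis ratio above $2$ is not $3$-circumnavigable, so Theorem 1 does not extend to $n=3$.

## VI. CONCLUSIONS

We characterised the convex targets that $n\ge4$ agents can circumnavigate in regular polygon formation, and found the least circular ones. For every $n\ge3$, such a target is within $\tan^2(\pi/2n)$ of a circle, relative to its radius. For $n\ge4$ this is stable under small tracking errors and slow deformation, as long as the formation is comparable in size to the target. A protocol that follows a markedly non-circular convex boundary closely must therefore give up the regular polygon.

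The best constant $C$ in Theorem 3 remains open. Another question is which convex targets stay circumnavigable when agents are lost and the others regroup into a smaller regular polygon.

## REFERENCES

[1] J. Fonseca, J. Wei, K. H. Johansson and T. A. Johansen, "Multi-agent formation control for circumnavigation of dynamic shapes," arXiv:1805.02762, 2018.

[2] I. Shames, S. Dasgupta, B. Fidan and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, no. 4, pp. 889–903, 2012.

[3] J. Fonseca, J. Wei, K. H. Johansson and T. A. Johansen, "Cooperative decentralised circumnavigation with application to algal bloom tracking," arXiv:1903.05993, 2019.

[4] B. Matschke, "A survey on the square peg problem," *Notices Amer. Math. Soc.*, vol. 61, no. 4, 2014.

[5] M. Baillif, "Curves of constant diameter and inscribed polygons," *Elem. Math.*, vol. 64, no. 3, pp. 102–108, 2009.

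[6] N. Hungerbühler and M. Wasem, "Poncelet curves," arXiv:2502.04017, 2025.

[7] M. F. Safarewicz and M. Zwierzyński, "Preserving sets, their singularities and the isoperimetric deficit of ovals," arXiv:2612.36530, 2026.

[8] S. Cabello, O. Cheong and M. G. Dobbins, "The inverse Kakeya problem," arXiv:1912.08477, 2019.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
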